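# A Simple Proof That Error Rates in Gaussian Noise Are Convex at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*— Loyka, Gagnon and Kostina showed that the pairwise and bit error rates of maximum-likelihood detection in the AWGN channel are convex in the SNR and in the noise power, for any constellation, once the SNR exceeds explicit thresholds. We give a simpler proof with the same thresholds. The result for the SNR is read off from the mean and variance of the noise energy, with no differentiation under the integral sign. The result for the noise power needs no further calculation, since it is the result for the SNR in two more dimensions. The low-SNR statements follow in the same way, including the parity of the number of inflection points when the competing decision region is bounded. Separately, we prove convexity in the SNR of the symbol and bit error rates of sufficiently long codes of length $n$ and bounded rate, wherever the maximal error probability is at most $\exp(-2\sqrt{n\ln n})$.

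## I. INTRODUCTION

Power allocation, power sharing and jamming all lead to optimization problems in which an error rate is the objective. Convexity of this objective makes a local minimum global and brings Jensen's inequality into play [1]. Since the error rate of a code rarely has a closed form, its convexity has to be deduced from the noise distribution and the geometry of the decoder.

Binary detection was treated by Azizoglu [2]. Loyka, Kostina and Gagnon treated the symbol error rate (SER), pairwise error probability (PEP) and bit error rate (BER) of arbitrary constellations [3][4], and related their thresholds to sphere hardening in [5]. Their later paper [6] lowers the SER threshold and allows non-Gaussian noise.

The simplest proof we know for the PEP and BER is the one in [4][5]. It differentiates the Gaussian integral twice in the SNR, factors the resulting quadratic and examines its sign on the decision region. It then repeats these steps for the noise power. We keep its plan of working with the density point by point, and replace both calculations.

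- Changing the SNR tilts the noise density exponentially. Hence the density is convex in the SNR exactly where the noise energy is at least one standard deviation from its mean. This reading of the threshold appears in [5] as a remark on the result. Here it supplies the proof.
- As a function of the noise power, the $n$-dimensional density is a constant times the perspective of the $(n+2)$-dimensional one. The second theorem of [5] thus reduces to the first, which also explains why $n$ becomes $n+2$.

Both tools are standard: see [7] for exponential tilting and [1, Sec. 3.2.6] for the perspective. The original proof is already short, so the saving in length is modest.

Sections III–V and the first two proofs in the Appendix establish Theorems 3–5 and Corollary 5.1 of [5], using no result from [2]–[6]. Section VI recovers the application to coding and adds a partial answer to the conjecture in [5].

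## II. SYSTEM MODEL

The receiver observes $\mathbf r=\mathbf s+\boldsymbol\xi$, where $\mathbf s$ is one of $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$, possibly codewords, and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$. The noise power is $N=\sigma_0^2$ and the SNR is $\gamma=1/N$. No normalization of the constellation is needed. The noise density is

$$p_n(\mathbf x,\gamma)=(\gamma/2\pi)^{n/2}e^{-\gamma|\mathbf x|^2/2}.\tag{1}$$

The maximum-likelihood (ML) detector selects the point nearest to $\mathbf r$. Place the origin at the transmitted point $\mathbf s_i$, and let $\Omega_j$ be the Voronoi region of $\mathbf s_j$. For $j\ne i$, the PEP is

$$P_{ij}=\int_{\Omega_j}p_n(\mathbf x,\gamma)\,d\mathbf x.\tag{2}$$

The conditional SER is $P_{ei}=\sum_{j\ne i}P_{ij}$, and

$$\mathrm{SER}=\sum_i\Pr\{\mathbf s=\mathbf s_i\}P_{ei},\qquad \mathrm{BER}=\sum_i\Pr\{\mathbf s=\mathbf s_i\}\sum_{j\ne i}\frac{h_{ij}}{\log_2M}P_{ij},\tag{3}$$

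where $h_{ij}$ is the number of bits in which the labels of $\mathbf s_i$ and $\mathbf s_j$ differ.

Let $d_{\min,i}$ be the distance from $\mathbf s_i$ to the boundary of $\Omega_i$, and let $d_{\min}=\min_i d_{\min,i}$. Let $d_{\max,j}=\sup_{\mathbf x\in\Omega_j}|\mathbf x-\mathbf s_j|$ and $D_{ij}=|\mathbf s_i-\mathbf s_j|+d_{\max,j}$, both infinite if $\Omega_j$ is unbounded. Then

$$0<d_{\min,i}\le|\mathbf x|\le D_{ij}\qquad\text{for all }\mathbf x\in\Omega_j,\tag{4}$$

because $\Omega_j$ misses the interior of $\Omega_i$, and by the triangle inequality. We write

$$\alpha_n^\pm=n\pm\sqrt{2n}.$$

An inflection point is a point where the second derivative changes sign.

## III. CONVEXITY OF THE NOISE DENSITY

The normalized noise energy $\gamma|\boldsymbol\xi|^2$ is a sum of $n$ independent squared standard normals, so it has mean $n$ and variance $2n$. These two numbers determine every threshold in Sections IV and V.

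**Lemma 1:** The derivative $\partial^2p_n(\mathbf x,\gamma)/\partial\gamma^2$ is negative if $\gamma|\mathbf x|^2$ lies in $(\alpha_n^-,\alpha_n^+)$, and positive if it lies outside $[\alpha_n^-,\alpha_n^+]$.

**Proof:** Fix $\gamma$ and put $Y(\mathbf x)=n-\gamma|\mathbf x|^2$, so that $Y(\boldsymbol\xi)$ has mean $0$ and variance $2n$. For $|\delta|<1/2$, changing the SNR to $(1+2\delta)\gamma$ multiplies the density by $e^{\delta Y}$, up to normalization. Therefore

$$\frac{p_n(\mathbf x,(1+2\delta)\gamma)}{p_n(\mathbf x,\gamma)}=\frac{e^{\delta Y(\mathbf x)}}{\mathbb E\,e^{\delta Y(\boldsymbol\xi)}}=\frac{e^{\delta Y(\mathbf x)}}{1+n\delta^2+O(\delta^3)}.$$

The coefficient of $\delta^2$ is $\tfrac12\left(Y(\mathbf x)^2-2n\right)$, which has the stated sign. Q.E.D.

This is the sign pattern found by explicit differentiation in [5, (28)]. The argument also applies to any family of densities proportional to $e^{-\gamma U(\mathbf x)}$, $\gamma>0$: the sign changes where $U$ is one standard deviation from its mean.

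## IV. CONVEXITY OF PEP AND BER IN SNR

Integration preserves convexity, so Lemma 1 passes to the PEP whenever (4) keeps the whole decision region within one of its ranges.

**Theorem 1 (Theorem 3 in [5]):** For any constellation under ML detection and any $i\ne j$, the PEP $P_{ij}$ has the following properties as a function of $\gamma$.

a) It is convex for $\gamma\ge\alpha_n^+/d_{\min,i}^2$.

b) If $n\le2$, it is concave for $\gamma\le\alpha_n^+/D_{ij}^2$.

c) If $n>2$, it is convex for $\gamma\le\alpha_n^-/D_{ij}^2$.

If $\Omega_j$ is bounded, the number of inflection points in the closed interval between the low- and high-SNR thresholds is odd in case (b) and even in case (c).

**Proof:** See Appendix.

Boundedness of $\Omega_j$ is the condition for the low-SNR range to be nonempty. It is left implicit in [5], and the parity claims fail without it. For example, BPSK has $P_{12}=Q(\sqrt\gamma)$, where $Q$ is the standard normal tail, and this function has no inflection point. Likewise, a one-dimensional constellation placed in $\mathbb R^3$ keeps any odd count it had in case (b).

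**Theorem 2 (Theorem 4 in [5]):** For any constellation, prior and bit mapping, the BER and SER of the ML detector are convex in the SNR on the range

$$d_{\min}^2\ge\left(n+\sqrt{2n}\right)\sigma_0^2.\tag{5}$$

**Proof:** On this range Theorem 1(a) applies to every $P_{ij}$, and the weights in (3) are nonnegative. Q.E.D.

## V. CONVEXITY OF PEP AND BER IN NOISE POWER

Appending two zero coordinates to $\mathbf x$ leaves its norm unchanged and multiplies (1) by $\gamma/2\pi$. Hence

$$p_n(\mathbf x,1/N)=2\pi N\,p_{n+2}\big((\mathbf x,0,0),1/N\big).\tag{6}$$

The perspective map $f(\gamma)\mapsto Nf(1/N)$ preserves convexity, so (6) turns Theorem 1 into a statement about the noise power.

**Theorem 3 (Theorem 5 in [5]):** For any constellation under ML detection and any $i\ne j$, the PEP $P_{ij}$ is convex in $N$ on each of the ranges

$$N\le d_{\min,i}^2/\alpha_{n+2}^+\qquad\text{and}\qquad N\ge D_{ij}^2/\alpha_{n+2}^-.$$

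If $\Omega_j$ is bounded, the number of inflection points in the closed interval between these thresholds is even.

**Proof:** See Appendix.

Summing as in (3) gives the following.

**Corollary 3.1 (Corollary 5.1 in [5]):** For any constellation, prior and bit mapping, the BER and SER of the ML detector are convex in the noise power on the range

$$d_{\min}^2\ge\left(n+2+\sqrt{2(n+2)}\right)\sigma_0^2.\tag{7}$$

## VI. WHICH CODES ARE COVERED?

Suppose, as in [5], that the decision regions contain the hardened noise spheres, i.e. $d_{\min}^2\ge n(\sigma_0^2+\varepsilon)$ for fixed $\sigma_0^2$ and $\varepsilon>0$. Then (5) and (7) hold as soon as $n\varepsilon\ge(2+\sqrt{2(n+2)})\sigma_0^2$. For all large $n$, the PEP, SER and BER of such codes are therefore convex in both variables, at this noise power and below. This is the coding statement of [5].

It is conjectured in [5][6] that every capacity-achieving code has convex error rates above its design SNR. The next result, which is not needed for anything above, replaces the distance condition by a condition on the error probability alone.

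**Theorem 4:** Consider a code in $\mathbb R^n$ with $M=2^k$ codewords, distinct $k$-bit labels and ML decoding. Suppose that

$$\max_iP_{ei}(\gamma_0)\le Q(q_0),\qquad q_0=\left(\sqrt{2n}+2\sqrt{n\ln k}\right)^{1/2}.\tag{8}$$

Then its SER and BER are convex in $\gamma$ on $[\gamma_0,\infty)$.

**Proof:** See Appendix.

If $k=O(n)$, then $-\ln Q(q_0)\le(1+o(1))\sqrt{n\ln n}$. A maximal error probability of at most $\exp(-2\sqrt{n\ln n})$ therefore suffices for large $n$.

At every rate below capacity the average error probability can be made exponentially small in $n$ [8], and so can the maximal one, by discarding the worse half of the codewords. Letting the rate approach capacity slowly enough gives capacity-achieving sequences that satisfy (8). Theorem 4 does not settle the conjecture for the PEP, or for codes that violate (8).

## VII. REFERENCES

[1] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

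[2] M. Azizoglu, Convexity Properties in Binary Detection Problems, IEEE Trans. Inform. Theory, v. 42, N. 4, pp. 1316–1321, 1996.

[3] S. Loyka, V. Kostina, F. Gagnon, Error Rates of the Maximum-Likelihood Detector for Arbitrary Constellations: Convex/Concave Behavior and Applications, IEEE Trans. Inform. Theory, v. 56, N. 4, pp. 1948–1960, 2010. arXiv:0911.3921.

[4] S. Loyka, V. Kostina, F. Gagnon, Bit Error Rate is Convex at High SNR, Int. Zurich Seminar on Communications, 2010. arXiv:0912.5043.

[5] S. Loyka, F. Gagnon, V. Kostina, Error Rates of Capacity-Achieving Codes Are Convex, IEEE Int. Symp. Inform. Theory, 2010. arXiv:1004.2683.

[6] S. Loyka, V. Kostina, F. Gagnon, On Convexity of Error Rates in Digital Communications, IEEE Trans. Inform. Theory, v. 59, N. 10, 2013. arXiv:1304.8102.

[7] L. D. Brown, *Fundamentals of Statistical Exponential Families*, Institute of Mathematical Statistics, 1986.

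[8] C. E. Shannon, Probability of Error for Optimal Codes in a Gaussian Channel, Bell Syst. Tech. J., v. 38, pp. 611–656, 1959.

[9] C. Borell, The Brunn–Minkowski Inequality in Gauss Space, Invent. Math., v. 30, pp. 207–216, 1975.

[10] H. J. Landau, L. A. Shepp, On the Supremum of a Gaussian Process, Sankhyā A, v. 32, pp. 369–378, 1970.

[11] J.-P. Tillich, G. Zémor, The Gaussian Isoperimetric Inequality and Decoding Error Probabilities for the Gaussian Channel, IEEE Trans. Inform. Theory, v. 50, N. 2, pp. 328–331, 2004.

## VIII. APPENDIX

**Proof of Theorem 1:** For $\gamma$ in the interior of the stated range, (4) shows that every $\mathbf x\in\Omega_j$ satisfies

$$\text{(a) }\ \gamma|\mathbf x|^2>\alpha_n^+,\qquad\text{(b) }\ \alpha_n^-\le0<\gamma|\mathbf x|^2<\alpha_n^+,\qquad\text{(c) }\ \gamma|\mathbf x|^2<\alpha_n^-.$$

By Lemma 1, the integrand of (2) is strictly convex on the range in cases (a) and (c), and strictly concave in case (b). Integrating the chord inequality over $\Omega_j$, which has positive volume, gives the same for $P_{ij}$.

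For the parity, note that $P_{ij}$ is $\gamma^{n/2}$ times a Laplace transform, and hence analytic for $\gamma>0$. It is not affine, so $P_{ij}''$ has finitely many zeros between the two positive thresholds. The signs of $P_{ij}''$ on the two outer ranges differ in case (b) and agree in case (c). Q.E.D.

**Proof of Theorem 3:** Let $F(\gamma)=\int_{\Omega_j}p_{n+2}((\mathbf x,0,0),\gamma)\,d\mathbf x$. Appending zeros does not affect (4), so the preceding proof applies to $F$ with $n+2$ in place of $n$. Since $n+2>2$, it gives (a), (c) and, for bounded $\Omega_j$, an even number of inflection points.

By (6), $P_{ij}=2\pi NF(1/N)$. The map $f(\gamma)\mapsto Nf(1/N)$ preserves pointwise inequalities and sends $a+b\gamma$ to $aN+b$, so it sends chords to chords. The intervals of convexity and concavity of $F$ thus correspond to those of $P_{ij}$ under $N=1/\gamma$. Q.E.D.

**Proof of Theorem 4:** Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$ and $B$ the closed unit ball. We use the Gaussian isoperimetric inequality of Borell [9] and Sudakov–Tsirelson: if $K$ is closed and $\mu(K)=1-Q(q)$, then $\mu(K+\rho B)\ge1-Q(q+\rho)$ for all $\rho\ge0$. Step (i) rederives the dilation bound of Landau and Shepp [10]. Gaussian isoperimetry was applied to decoding error probabilities by Tillich and Zémor [11].

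(i) Fix $i$ and $\gamma\ge\gamma_0$, and put $K=\sqrt\gamma\,\Omega_i$, so that $P_{ei}(t^2\gamma)=1-\mu(tK)$ for $t>0$. As $K$ is convex and contains the origin, $P_{ei}$ is nonincreasing. Hence $P_{ei}(\gamma)=Q(q)$ with $q\ge q_0$.

Each half-space defining $K$ has measure at least $1-Q(q)$, so it contains $qB$. For $t\ge1$ it follows that

$$tK=K+(t-1)K\supseteq K+(t-1)qB,$$

and isoperimetry gives $P_{ei}(t^2\gamma)\le Q(tq)$. The function $e^{z^2/2}Q(z)=(2\pi)^{-1/2}\int_0^\infty e^{-zv-v^2/2}dv$ is decreasing. Taking $t^2=1+u$, we obtain

$$P_{ei}((1+u)\gamma)\le e^{-uq^2/2}P_{ei}(\gamma),\qquad u\ge0.\tag{9}$$

(ii) Let $R=\sum_{j\ne i}w_jP_{ij}$ with $1\le w_j\le k$. By (3), it suffices to show that $R''(\gamma)\ge0$.

Put $\ell(u)=\ln R((1+u)\gamma)$. The function $\gamma^{-n/2}R(\gamma)$ is the Laplace transform of a positive measure, so it is smooth and, by Hölder's inequality, log-convex. Thus $\ell(u)-\frac n2\ln(1+u)$ is convex, and $\ell''(u)\ge-n/2$ for $u\ge0$.

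Taylor's formula, the bounds $P_{ei}\le R\le kP_{ei}$ and (9) now give

$$u\,\ell'(0)-\frac{nu^2}{4}\le\ell(u)-\ell(0)\le\ln k-\frac{uq^2}{2}.$$

Dividing by $u$, optimizing over $u>0$ and using (8),

$$-\ell'(0)\ge\frac{q^2}{2}-\sqrt{n\ln k}\ge\sqrt{n/2}.$$

Consequently $\gamma^2R''(\gamma)/R(\gamma)=\ell'(0)^2+\ell''(0)\ge0$. Q.E.D.
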